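# Triangulating Causal Effects Without a Separation Condition: Minimax Bounds for a Binary Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted triangulation combines candidate causal models by discounting those whose testable implications fail. Its guarantee requires each incorrect model to fail by a margin. We study what is achievable with no margin for the backdoor, frontdoor and instrumental variable candidates of Bhattacharya, Ocelli and Westling (2026). We keep their assumptions, including that some candidate is correct and testable. The anchor, treatment, mediator and outcome are binary, and a covariate has $d\le n$ levels, where $n$ is the sample size. Within each level, cell probabilities are bounded below, and the anchor shifts the treatment probability by at least a known $\gamma\le 1/4$ in an unknown direction.

The original functional can have constant bias in this setting, whatever its bandwidth. Nevertheless, for $d=o(n)$, uniformly consistent estimation is possible if and only if $n\gamma^2/\sqrt d\to\infty$. We prove a minimax lower bound and construct weights that attain it, up to constants and an additive term $d/n$. With three treatment levels and a binary anchor, uniform consistency can fail however strong the anchor is.

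## 1 Introduction

An observational study often admits several identification strategies, and the analyst seldom knows which is valid. Bhattacharya, Ocelli and Westling (2026), henceforth BOW, give each candidate an identifying functional $\psi_k$ and a diagnostic $\beta_k$. The diagnostic is built from an *anchor*, an observed cause of the treatment. Their functional is

$$\psi=\sum_k w_k\psi_k,\qquad w_k\propto e^{-\beta_k^2/a^2},\qquad \sum_k w_k=1.\tag{1}$$

If some candidate is correct and testable, their Theorem 1 bounds the bias by a multiple of $e^{-\varepsilon^2/a^2}$. Here the *separation* $\varepsilon$ is the smallest $|\beta_k|$ among incorrect models. Faithfulness makes $\varepsilon$ positive but allows it to be arbitrarily small. BOW leave open both the case of shrinking $\varepsilon$ and the choice of $a$ when estimators converge slowly.

We ask how accurate any procedure can be when $\varepsilon$ is unrestricted, in BOW's scenario with backdoor, frontdoor and instrumental variable (IV) candidates.

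**Contributions.** Our results concern binary variables, a covariate with $d\le n$ levels, positivity, and an anchor of known strength at least $\gamma$ in every level.

First, we show that separation is necessary for (1) but not for the estimation problem. Different weights are uniformly $\sqrt n$-consistent when $\gamma$ is fixed and $d\le\sqrt n$.

Second, we find the limit of this improvement. With $N=n\gamma^2$, no estimator beats the order

$$\min\Big\{1,\ \frac1{\sqrt N}+\frac{\sqrt d}{N}(1+\Lambda)^{1/4}\Big\},$$

where $\Lambda$, defined in (4), is a cost of heterogeneity across covariate levels. Our weights attain this bound up to an additive $d/n$, the order of the usual bias bound for a plug-in estimator that is told the correct model.

**Related work.** The anchor tests are due to Entner et al. (2013) and Bhattacharya and Nabi (2022). Faithfulness alone does not give uniform consistency (Robins et al., 2003). Uniform results usually assume a quantitative form of it (Spirtes and Zhang, 2014), and such assumptions can be restrictive (Uhler et al., 2013). Silva and Evans (2016) relax faithfulness and obtain bounds whose width depends on anchor strength. Zhao (2026) studies the minimax length of honest intervals after causal discovery in Gaussian models with weak edges. Yang et al. (2026) assume only that one candidate is correct, and obtain pointwise valid tests and confidence sets.

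The threshold $N\gg\sqrt d$ is familiar from linear models with many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Those models have valid instruments and a constant effect. Our anchor may affect the mediator directly, and effects may vary freely with the covariate. Zeng et al. (2024) treat many covariate levels when the backdoor model is known to hold.

We borrow split-sample instruments (Angrist and Krueger, 1995), unbiased polynomial statistics within strata (Canonne et al., 2018), deconvolution (Stefanski and Carroll, 1990), and moment-matching priors (Lepski et al., 1999; Cai and Low, 2011).

## 2 Causal Graph Preliminaries

We observe $n$ IID copies of $(C,Z,A,M,Y)\sim P$, generated by a causal DAG $\mathcal G$ that may have hidden variables. The covariate $C$ takes values in $\{1,\dots,d\}$, which we call strata. The anchor $Z$, treatment $A$, mediator $M$ and outcome $Y$ are binary. The target is $\theta=\mathbb E[Y\mid \mathrm{do}(A=1)]-\mathbb E[Y\mid \mathrm{do}(A=0)]$.

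Write $p_c=P(C=c)$, and let the *table* $x_c$ be the law of $(Z,A,M,Y)$ given $C=c$. For a table $x$, define

$$\pi_z=x(A=1\mid z),\qquad g=\pi_1-\pi_0,\qquad \mu_{zam}=x(Y=1\mid z,a,m),\qquad q_{zm}=\sum_a x(a\mid z)\,\mu_{zam}.$$

A subscript $c$ denotes evaluation at $x_c$. The backdoor functional $\psi_1$ and the frontdoor functional $\psi_2$ are the $p_c$-weighted averages of, respectively,

$$x(Y=1\mid A=1)-x(Y=1\mid A=0)\quad\text{and}\quad \sum_{z,m}x(z)\{x(m\mid z,1)-x(m\mid z,0)\}\,q_{zm}.$$

The IV functional $\psi_3$ is the covariate-adjusted Wald ratio. The backdoor model is tested by

$$Y\perp\!\!\!\perp Z\mid A,C,\tag{2}$$

and the frontdoor model by the Verma constraint

$$q_{1m}=q_{0m}\quad\text{for both }m\text{ and in every stratum}.\tag{3}$$

BOW's assumptions are as follows.

- $\mathcal A_1$: Conditional independences and the constraint (3) hold only when $\mathcal G$ implies them.
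- $\mathcal A_2$: The causal order is $\{Z,C\}<A<M<Y$.
- $\mathcal A_3$: The path $Z\to A\to M\to Y$ is in $\mathcal G$.
- $\mathcal A_4$: Every hidden cause of $M$ also causes $Y$.

Here $\mathcal A_1$ is the part of Verma faithfulness that the tests use. Our lower bounds survive any strengthening that holds for almost all parameters of the two graphs below.

A model is *correct and testable* if its identifying assumptions and its constraint both hold. BOW's IV test includes (3), and their Proposition 2 shows that, under $\mathcal A_1$–$\mathcal A_4$, (3) makes the frontdoor model correct. So if any of the three candidates is correct and testable, one of the first two is.

Fix $0<\eta\le1/100$. Let $\mathcal P(d,\gamma)$ consist of the causal models such that:

1. $\mathcal A_1$–$\mathcal A_4$ hold, and the backdoor or frontdoor model is correct and testable;
2. every entry of every table is at least $\eta$;
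3. $|g_c|\ge\gamma$ for every $c$.

The masses $p_c$ and the signs of the $g_c$ are unrestricted. No separation is assumed. The minimax risk is

$$\mathcal R(n,d,\gamma)=\inf_{\hat\theta}\ \sup_{\mathcal P(d,\gamma)}\mathbb E|\hat\theta-\theta|.$$

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\eta$.

Our examples use two graphs. Both contain $Z\to A\to M\to Y$ and, when $d>1$, edges from $C$ to these four variables.

- $\mathcal G_1$ adds $A\to Y$, and its backdoor model is correct and testable.
- $\mathcal G_2$ instead adds $Z\to M$ and $A\leftarrow U\to Y$ with $U$ hidden, and its frontdoor model is correct and testable.

**Lemma 1.** *Let $P$ be a positive law, where $A$ may have any finite number of levels.*

1. *If $(M,Y)\perp\!\!\!\perp Z\mid A,C$, then $P$ is a limit of observed laws of models on $\mathcal G_1$ that satisfy $\mathcal A_1$–$\mathcal A_4$.*
2. *If (3) holds and every $\mu_{zam}$ lies in $[1/3,2/3]$, the same is true with $\mathcal G_2$.*

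*The effects in these models converge to $\psi_1(P)$ and $\psi_2(P)$, respectively.*

The proof is in Appendix A.

## 3 Motivating Scenarios

**Scenario 1. Does a strong anchor rescue the existing weights?** Take $d=1$ and a fair anchor, with

$$\pi_0=\tfrac14,\quad \pi_1=\tfrac34,\quad x(M=1\mid z,a)=\pi_z,\quad \mu_{zam}=\tfrac12+\tfrac18(a-\pi_z)+\tfrac18(m-\tfrac12).$$

Given $A$, the association of $Z$ with $Y$ through $M$ cancels the association through the confounder. Both (2) and (3) hold, although $\psi_1\ne\psi_2$.

**Proposition 1.** *Let the three diagnostics be continuous in $P$, with $\beta_1=0$ under (2) and $\beta_2=0$ under (3). For every $a>0$, the functional (1) satisfies $\sup_{\mathcal P(1,1/4)}|\psi-\theta|\ge1/16$.*

**Scenario 2. Can better weights always remove the margin?** They cannot if the treatment has a third level.

**Proposition 2.** *Let $d=1$, let $Z$ be binary, and let $A$ have three levels. For every positive law of $(Z,A)$, there are a positive law $P$ with that margin and two treatment levels with the following property. Their causal contrast has no uniformly consistent estimator over the models on $\mathcal G_1$ and $\mathcal G_2$ that satisfy $\mathcal A_1$–$\mathcal A_4$ and have observed law in any given neighborhood of $P$.*

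Both proofs are in Appendix A. From now on the treatment is binary.

## 4 New Triangulation Method

### 4.1 Triangulation functional

For a table $x$ and $m\in\{0,1\}$, put

$$v_m=q_{1m}-q_{0m},\qquad \Delta_m=\mu_{01m}-\mu_{00m},$$

$$\omega_m=\sum_z x(z)\{(1-\pi_z)\,x(m\mid z,1)+\pi_z\,x(m\mid z,0)\},\qquad G_m=\sum_c p_c\,\omega_{cm}\Delta_{cm}.$$

**Lemma 2.** *For a model in $\mathcal P(d,\gamma)$, let $w=1$ if the backdoor model is correct and testable, and $w=0$ otherwise. Then*

$$\theta=\psi_2+w\,(G_0+G_1),\qquad v_{cm}=w\,g_c\,\Delta_{cm}\quad\text{for all }c,m.$$

The proof is in Appendix A. The ideal weight $w$ is thus a slope shared by all strata. It is hard to learn only when the $\Delta_{cm}$ are small, and then it has little influence on $\theta$. This relation takes the place of separation.

To state the resulting rate, let $N=n\gamma^2$ and

$$\rho=\frac1{\sqrt N}+\frac{\sqrt d}{N}(1+\Lambda)^{1/4},\qquad
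\Lambda=\begin{cases}\gamma^2\min\Big\{N,\ \dfrac{d}{\log(e+\gamma^2d)}\Big\}& d\le\gamma^{-6},\\[1ex] 0& d>\gamma^{-6}.\end{cases}\tag{4}$$

For $d>\gamma^{-6}$, the first expression for $\Lambda$ would contribute at most $d/n$ to $\rho$.

**Theorem 1.** *Let $1\le d\le n$ and $0<\gamma\le1/4$. For every bandwidth $a>0$, the estimator of Section 4.2, which takes $\gamma$ and $\eta$ as inputs, satisfies*

$$\sup_{\mathcal P(d,\gamma)}\mathbb E|\hat\theta-\theta|\lesssim\rho+a+d/n.$$

The proof is in Appendix B.

### 4.2 Estimation procedure

Fix $m$ and drop it from subscripts. Define

$$u=\prod_{z,a}x(z,a,m),\qquad h=\omega/u,\qquad \kappa=x(Z=0)\,x(Z=1)\,g,\qquad D=x(0,0,m)\,x(0,1,m)\,\Delta,$$

$$F_2=x(Z=0)\,x(Z=1)\,u\,v,\qquad F_1=F_2-\kappa u\Delta.$$

Here $\kappa=\operatorname{cov}_x(Z,A)$, so $\eta^2\gamma\le|\kappa|\le1/4$. The quantities $\kappa$ and $D$ are homogeneous quadratics in the entries of $x$, while $F_1$ and $F_2$ are homogeneous polynomials of degree six. Replacing each monomial by a product of indicators gives bounded unbiased estimators from two and six observations, respectively.

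Let $j^*=2-w$. By Lemma 2, in every stratum

$$F_{j^*}=0,\qquad F_{3-j^*}=\pm\kappa u\Delta,\tag{5}$$

and the sign is the same in all strata.

We use two statistics to detect the nonzero polynomial. The first multiplies it by an estimate of $h/\kappa$ and so targets $\pm G$. It is biased in strata too small to estimate $\kappa$. The second multiplies it by an estimate of $D\operatorname{sgn}\kappa$. Its terms have means of one sign, so heterogeneity cannot cancel them, and it detects the cases where the first is badly biased.

Set $L=\log(e+\gamma^2d)$ if $d\le\gamma^{-6}$, and $L=1$ otherwise. Put $\ell=L/8$. Given signs $\xi_1,\dots,\xi_k\in\{-1,1\}$ with average $\bar\xi$, let $t=\sqrt{\ell/k}$. We estimate the reciprocal of their expectation by

$$\hat\varphi=\begin{cases}
\bar\xi^{-1}\,\mathbb I(|\bar\xi|\ge\eta^2\gamma/2)& k\ge L/\gamma^2,\\[.5ex]
(k+1)\operatorname{Im}\displaystyle\int_0^t\Big(1-\frac yt\Big)\prod_{r=1}^k(1+\mathrm iy\xi_r)\,dy& e^\ell\le k<L/\gamma^2,\\[.5ex]
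0&\text{otherwise}.\end{cases}\tag{6}$$

Before evaluating a rational function at an empirical table, we multiply it by a fixed smooth cutoff. The cutoff is one when all entries are at least $\eta$ and zero when some entry is below $\eta/2$.

> **Estimation Procedure for Triangulation**
>
> 1. Compute plug-in estimates $\hat\psi_2,\hat G_0,\hat G_1$ from the stratum counts $n_c$ and the empirical tables. Perform steps 2–4 for each $m$.
> 2. In stratum $c$, form $k_c=\lfloor n_c/11\rfloor$ blocks of 11 observations. In each block, use six observations for $F_1,F_2$, two for $D$, and one for the table. Call the averages over blocks $\hat F_{1c},\hat F_{2c},\hat D_c,\hat x_c$. Use the last two observations to draw a sign with conditional mean $(Z-Z')(A-A')/2$, and hence mean $\kappa_c$. From these signs compute $\hat\varphi_c$ and $s_c=\operatorname{sgn}\bar\xi_c$.
> 3. Let $\alpha_c=\min\{1,\gamma\sqrt{Lk_c}\}$. Summing over strata with $k_c\ge1$, compute for $j=1,2$
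> $$R_j=\frac1n\sum_c n_c\,\hat F_{jc}\,h(\hat x_c)\,\hat\varphi_c,\qquad T_j=\frac{d}{n^2\gamma^3\sqrt L}\sum_c k_c\,\alpha_c\,\hat F_{jc}\,\hat D_c\,s_c.$$
> 4. Set $\hat\beta_j^2=R_j^2+|T_j|$ and $\hat w_m=e^{-\hat\beta_1^2/a^2}\big/\big(e^{-\hat\beta_1^2/a^2}+e^{-\hat\beta_2^2/a^2}\big)$.
> 5. Return $\hat\theta=\hat\psi_2+\hat w_0\hat G_0+\hat w_1\hat G_1$.

### 4.3 Setting the kernel bandwidth

Any $a\le\rho$ gives risk $O(\rho+d/n)$. In particular, $a=n^{-1/2}$ suffices even when $\rho$ is much larger than $n^{-1/2}$. By Markov's inequality, an interval around $\hat\theta$ of length $O\{(\rho+d/n)/\alpha\}$ then has coverage at least $1-\alpha$ throughout $\mathcal P(d,\gamma)$.

## 5 Limits of Any Triangulation Procedure

Our main result shows that $\rho$ cannot be improved.

**Theorem 2.** *For $1\le d\le n$ and $0<\gamma\le1/4$,*

$$\mathcal R(n,d,\gamma)\gtrsim\min\{1,\rho\}.$$

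*The bound holds even if the graph is known to be $\mathcal G_1$ or $\mathcal G_2$. Together with Theorem 1, it gives:*

1. *$\mathcal R\asymp\min\{1,\rho\}$ whenever $d/n\lesssim\rho$. This includes every $d\le n$ when $\gamma\le n^{-1/4}$.*
2. *If $d=o(n)$, then $\mathcal R\to0$ if and only if $n\gamma^2/\sqrt d\to\infty$.*

The proof, in Appendix C, has three constructions:

- A weak anchor of known sign gives $N^{-1/2}$.
- Random signs across strata give $\sqrt d/N$.
- Letting the effect oscillate with anchor strength gives $\Lambda^{1/4}\sqrt d/N$. The oscillation removes almost all the signal that is linear in the effects, while leaving their average nonzero.

Table 1 shows that each construction determines the rate in some regime.

| Anchor strength | Number of strata | Order of $\mathcal R$ |
|---|---|---|
| $\gamma=1/4$ | $d\le n^{1/2}$ | $n^{-1/2}$ |
| $\gamma=n^{-1/6}$ | $d\le n^{5/9}(\log n)^{1/3}$ | $n^{-1/3}$ |
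| | $n^{5/9}(\log n)^{1/3}\le d\le n^{2/3}\log n$ | $(d/n)^{3/4}(\log n)^{-1/4}$ |
| | $n^{2/3}\log n\le d\le n^{5/6}$ | $d^{1/2}n^{-7/12}$ |
| $\gamma=n^{-1/3}$ | $d\le n^{1/3}$ | $n^{-1/6}$ |
| | $n^{1/3}\le d\le n^{2/3}$ | $d^{1/2}n^{-1/3}$ |
| | $n^{2/3}\le d\le n$ | $1$ |

*Table 1: Regimes in which Theorems 1 and 2 match, for large $n$.*

For a concrete case, take $\gamma=n^{-1/3}$ and $d=\sqrt n$ equally likely strata. An analyst who knows the correct model attains error $n^{-1/2}$. Model uncertainty raises the minimax error to $n^{-1/12}$. Consistency is still possible, even though no stratum has enough observations to determine the direction of an anchor effect of size $\gamma$.

## 6 Discussion and Conclusion

For a binary treatment, the separation condition in this scenario can be replaced by a lower bound on one observed association. Theorem 2 gives the cost of doing so, and Proposition 2 shows that the replacement can fail with one more treatment level.

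Our bounds do not match when $d/n\gg\rho$. The results of Zeng et al. (2024) suggest that the term $d/n$ can be improved by at most a logarithm, but we have not proved this for our class. The estimator needs $\gamma$ and $\eta$, and we have not optimized its constants. Adapting to unknown $\gamma$ and allowing continuous covariates remain open.

## References

- Angrist, J. and Krueger, A. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econ. Statist.* 13.
- Bhattacharya, R. and Nabi, R. (2022). On testability of the front-door model via Verma constraints. *UAI*.
- Bhattacharya, R., Ocelli, I. and Westling, T. (2026). Robust weighted triangulation of causal effects under model uncertainty. arXiv:2603.01119.
- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
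- Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*.
- Chao, J. and Swanson, N. (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73.
- Entner, D., Hoyer, P. and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Rev. Econ. Stud.* 89.
- Robins, J., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika* 90.
- Silva, R. and Evans, R. (2016). Causal inference through a witness protection program. *JMLR* 17.
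- Spirtes, P. and Zhang, J. (2014). A uniformly consistent estimator of causal effects under the $k$-triangle-faithfulness assumption. *Statist. Sci.* 29.
- Stefanski, L. and Carroll, R. (1990). Deconvoluting kernel density estimators. *Statistics* 21.
- Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41.
- Yang, J. et al. (2026). Robust and adaptive causal inference under model uncertainty. arXiv:2612.37937.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
- Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.

# Supplementary Material

## A Proofs of Lemmas 1 and 2 and Propositions 1 and 2

### Proof of Lemma 1

In case 1, $P$ factorizes according to $\mathcal G_1$.

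In case 2, first consider one stratum and write $q_m=q_{0m}=q_{1m}$. Let $U=(A_0,A_1)$ be independent of $Z$, with independent components $A_z\sim x(\cdot\mid z)$. Set $A=A_Z$, draw $M$ from $x(\cdot\mid Z,A)$, and let

$$P(Y=1\mid U,M=m)=\mu_{0A_0m}+\mu_{1A_1m}-q_m\in[0,1].$$

Given $(Z,A,M)=(z,a,m)$, the component $A_{1-z}$ keeps its marginal law. The conditional mean of $Y$ is therefore $\mu_{zam}+q_m-q_m$, as required. Including an independent such pair in $U$ for every stratum realizes $P$ on $\mathcal G_2$ with a finite hidden variable.

For a discrete DAG, almost every choice of conditional probability tables is faithful (Meek, 1995). On $\mathcal G_2$, the graph implies (3). On $\mathcal G_1$, (3) is a nontrivial polynomial condition, so it fails almost everywhere. Arbitrarily small perturbations of the conditional probability tables therefore satisfy $\mathcal A_1$. Both graphs satisfy $\mathcal A_2$–$\mathcal A_4$. On $\mathcal G_j$ the effect equals $\psi_j$, which is continuous at positive laws. ∎

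For fixed $n$, an estimator's risk is continuous in $(P,\theta)$. We may therefore use these limits directly in lower bounds.

### Proof of Lemma 2

If $w=0$, the frontdoor model is correct and testable, and both claims are immediate.

Let $w=1$. By $\mathcal A_1$, the set $\{A,C\}$ d-separates $Z$ from $Y$. Suppose some path from $Z$ to $M$ were open given this set. If it visits $Y$, its initial segment is an open path to $Y$. Otherwise, appending $M\to Y$ gives one. Both are impossible, so $(M,Y)\perp\!\!\!\perp Z\mid A,C$.

Thus neither $\mu_{zam}$ nor $x(m\mid z,a)$ depends on $z$. It follows that $v_m=g\Delta_m$ and

$$\mu_{z1m}-q_{zm}=(1-\pi_z)\Delta_m,\qquad \mu_{z0m}-q_{zm}=-\pi_z\Delta_m.$$

The backdoor contrast in a stratum equals $\sum_{z,m}x(z)\{x(m\mid z,1)\mu_{z1m}-x(m\mid z,0)\mu_{z0m}\}$. Subtracting the frontdoor contrast leaves $\sum_m\omega_m\Delta_m$. ∎

### Proof of Proposition 1

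The table in Scenario 1 has $g=1/2$, entries at least $11/1024>\eta$, and $|\mu_{zam}-1/2|\le5/32<1/6$. It satisfies

$$q_{zm}=\tfrac12+\tfrac18(m-\tfrac12),\qquad x(Y=1\mid z,a)=\tfrac12+\tfrac18(a-\tfrac12).$$

Hence $\beta_1=\beta_2=0$, $\psi_1=\psi_3=1/8$ and $\psi_2=0$. Since $w_1=w_2$, we have $w_2\le1/2$ and $\psi\ge1/16$. By Lemma 1, this law is a limit of laws in $\mathcal P(1,1/4)$ with $\theta\to0$. Continuity of (1) completes the proof. ∎

### Proof of Proposition 2

The two equations $\sum_a x(a\mid z)f(a)=0$ have a nonzero solution $f\in\mathbb R^3$, which cannot be constant. Scale it so that $|f|\le1/6$, and choose levels with $f(a)\ne f(a')$. Let $M$ be an independent fair coin and set $\mu_{zam}=1/2+f(a)$.

Both parts of Lemma 1 apply to this law. The limiting contrasts are $f(a)-f(a')$ and $0$. Every estimator therefore has worst-case risk at least $|f(a)-f(a')|/2$, for every $n$. ∎

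## B Proof of Theorem 1

Let $\Lambda_L=\gamma^2\min\{N,d/L\}$, and let $r$ be $\rho$ with $\Lambda_L$ in place of $\Lambda$. If $d\le\gamma^{-6}$, then $r=\rho$. Otherwise,

$$r\le\rho+\frac{\sqrt d}{N}(\gamma^2d)^{1/4}=\rho+\frac dn(d\gamma^6)^{-1/4}\le\rho+\frac dn.$$

It thus suffices to prove the bound with $r$. In both cases $e^L\le e+\min\{\gamma^2d,\gamma^{-4}\}$, which gives

$$\gamma\sqrt L\,e^{\ell/2}\lesssim1,\qquad L^{5/2}e^{3\ell}\lesssim(1+\gamma^2d)^{1/2}.\tag{7}$$

### B.1 Estimating a reciprocal and a sign

**Lemma 3.** *Let $\xi_1,\dots,\xi_k$ be IID signs with mean $\kappa$, where $\eta^2\gamma\le|\kappa|\le1/4$. Let $s=\operatorname{sgn}\bar\xi$. Then:*

1. *$|\kappa\,\mathbb E\hat\varphi-1|\lesssim\min\{1,(\gamma\sqrt{kL})^{-1}\}$.*
2. *$k^{-1}\mathbb E\hat\varphi^2+\kappa^2\operatorname{var}\hat\varphi$ is $O\{1/(\gamma^2k)\}$ if $k\ge L/\gamma^2$, and $O(e^{3\ell})$ otherwise.*
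3. *$\kappa\,\mathbb Es\gtrsim\gamma\min\{1,\gamma\sqrt k\}$ and $\kappa^2\operatorname{var}s\le4/k$.*

*Proof.* We prove parts 1 and 2 for each line of (6).

*First line.* Put $\bar\gamma=\eta^2\gamma$. Considering $|\bar\xi|\ge\bar\gamma/2$ and its complement separately gives

$$|\hat\varphi|\le\frac2{\bar\gamma},\qquad |\kappa\hat\varphi-1|\le\frac{2|\bar\xi-\kappa|}{\bar\gamma},\qquad \Big|\kappa\hat\varphi-1+\frac{\bar\xi-\kappa}{\kappa}\Big|\le\frac{6(\bar\xi-\kappa)^2}{\bar\gamma^2}.$$

The first two inequalities give part 2. The third bounds the bias in part 1 by $O\{1/(\gamma^2k)\}$, which suffices because $\gamma\sqrt k\ge\sqrt L$.

*Second line.* The product in (6) has mean $(1+\mathrm iy\kappa)^k$. Integrating yields

$$1-\kappa\,\mathbb E\hat\varphi=\frac{\operatorname{Im}(1+\mathrm it\kappa)^{k+2}}{(k+2)t\kappa}.$$

In polar form, its absolute value is at most $e^{3\ell\kappa^2/2}\min\{1,(|\kappa|\sqrt{k\ell})^{-1}\}$. This gives part 1 when $\ell\kappa^2\le1$. Otherwise the bound is at most $e^{\ell/2}/\sqrt k$, and part 1 follows from $k\ge e^\ell$ and (7).

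For part 2, write the product as $(1+y^2)^{k/2}e^{\mathrm ik\bar\xi\arctan y}$. Bounding its modulus gives $|\hat\varphi|\le\sqrt{k\ell}\,e^{\ell/2}$.

Next integrate by parts against $d(e^{\mathrm ik\bar\xi\arctan y})$. The amplitude is $(1-y/t)(1+y^2)^{k/2+1}$, whose boundary values and total variation sum to at most $2e^{3\ell/2}$. Hence $|\bar\xi\hat\varphi|\le4e^{3\ell/2}$, and

$$|\kappa\hat\varphi|\le4e^{3\ell/2}+|\bar\xi-\kappa|\sqrt{k\ell}\,e^{\ell/2}.$$

Taking second moments proves part 2.

*Third line.* Here $k<e^\ell$, so $\gamma\sqrt{kL}\lesssim1$ by (7). Both parts are immediate.

*Part 3.* Assume $\kappa>0$ by symmetry, and let $W=k\bar\xi$. Conditioning on $|W|$ gives $\mathbb Es=\mathbb E\tanh(|W|\operatorname{artanh}\kappa)$. We have $\mathbb EW^2\ge k$ and $\mathbb EW^4\lesssim(\mathbb EW^2)^2$. By the Paley–Zygmund inequality, $|W|\ge\sqrt k/2$ with probability bounded below. Thus $\mathbb Es\gtrsim\min\{1,\kappa\sqrt k\}$. Finally, Chebyshev's inequality gives $\operatorname{var}s\le4P(\bar\xi\le0)\le4/(k\kappa^2)$. ∎

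### B.2 Reduction to the weights

A smooth function of an empirical table based on $k$ observations has bias and variance $O(1/k)$, by Taylor's theorem. Given the counts, each plug-in estimator in step 1 therefore has bias $O(d/n)$ and variance $O(1/n)$ for the corresponding $n_c/n$-weighted average. That average is a mean of $n$ bounded IID variables. Each plug-in estimator thus has risk $O(n^{-1/2}+d/n)$.

By Lemma 2, it remains to bound $|G_m|\,\mathbb E|\hat w_m-w|$. Fix $m$ and define

$$\tilde G=\frac1n\sum_{c:\,k_c\ge1}n_c\,\omega_c\Delta_c.$$

Then $\mathbb E|\tilde G-G|\le n^{-1/2}+10d/n$. From now on we condition on $C_1,\dots,C_n$, and we must show that

$$|\tilde G|\;\mathbb E|\hat w-w|\lesssim r+a+d/n.\tag{8}$$

The strata are now independent, as are the four groups of observations within each stratum. Sums run over strata with $k_c\ge1$, for which $n_c\asymp k_c$.

### B.3 Moments of the diagnostics

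Let $j'=3-j^*$, and put

$$S=\sum_ck_c\alpha_c^2\Delta_c^2,\qquad B^2=\frac{dS}{n^2\gamma^2L}.$$

By (5), $\mathbb ER_{j^*}=\mathbb ET_{j^*}=0$.

**Mean of $R_{j'}$.** By (5) and independence,

$$\mathbb ER_{j'}=\pm\frac1n\sum_cn_c\,u_c\Delta_c\;\mathbb Eh(\hat x_c)\;\kappa_c\mathbb E\hat\varphi_c.$$

We have $\mathbb Eh(\hat x_c)=\omega_c/u_c+O(1/k_c)$. Lemma 3 gives $\kappa_c\mathbb E\hat\varphi_c=1+O\{\alpha_c/(\gamma\sqrt{k_cL})\}$, and this quantity is bounded. By Cauchy–Schwarz,

$$\frac1{n\gamma\sqrt L}\sum_c\alpha_c\sqrt{k_c}\,|\Delta_c|\le B.$$

So, for a constant $K_0\ge1$,

$$|\mathbb ER_{j'}|\ge|\tilde G|-K_0(B+d/n).\tag{9}$$

**Mean of $T_{j'}$.** We have $u_c\Delta_cD_c\asymp\Delta_c^2$. Lemma 3 gives $\kappa_c\mathbb Es_c\gtrsim\gamma\alpha_c/\sqrt L$. All terms therefore have means of the same sign, and

$$|\mathbb ET_{j'}|\gtrsim\frac{d}{n^2\gamma^3\sqrt L}\cdot\frac{\gamma S}{\sqrt L}=B^2.\tag{10}$$

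**Variances.** For independent $X_1,X_2$, we use

$$\operatorname{var}(X_1X_2)=\operatorname{var}(X_1)\,\mathbb EX_2^2+(\mathbb EX_1)^2\operatorname{var}(X_2).$$

For either $j$, we have $|F_{jc}|\le|\kappa_c\Delta_c|$. Also, $\hat F_{jc}$, $\hat D_c$ and $h(\hat x_c)$ are bounded with variance $O(1/k_c)$. Consequently

$$\operatorname{var}\{\hat F_{jc}h(\hat x_c)\hat\varphi_c\}\lesssim k_c^{-1}\mathbb E\hat\varphi_c^2+\kappa_c^2\operatorname{var}\hat\varphi_c.$$

The strata with $k_c<L/\gamma^2$ satisfy $\sum k_c^2\le\gamma^{-4}L^2\min\{d,N\}$. Lemma 3 thus gives

$$\operatorname{var}R_j\lesssim\frac1N+\frac{L^2e^{3\ell}\min\{d,N\}}{N^2}\lesssim r^2.\tag{11}$$

The last step uses (7) and

$$\frac{\min\{d,N\}}d(1+\gamma^2d)^{1/2}\le(1+\gamma^2\min\{d,N\})^{1/2}\le L^{1/2}(1+\Lambda_L)^{1/2}.$$

Similarly, part 3 of Lemma 3 gives $\operatorname{var}(\hat F_{jc}\hat D_cs_c)\lesssim\Delta_c^2/k_c+1/k_c^2$. Since $\sum_c\alpha_c^2\le\min\{d,NL\}$,

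$$\operatorname{var}T_j\lesssim\frac{d^2}{n^4\gamma^6L}\big(S+\min\{d,NL\}\big)=\frac d{N^2}B^2+\frac{d^2}{N^4}\Lambda_L\le r^2B^2+r^4.\tag{12}$$

### B.4 Error of the weights

Let $\Theta=\max\{|\tilde G|,B\}$. If $\Theta<\max\{r,4K_0d/n\}$, then (8) is immediate, so assume otherwise.

If $B\ge\Theta/(4K_0)$, then (10) gives $|\mathbb ET_{j'}|\gtrsim\Theta^2$. If not, then $\Theta=|\tilde G|$, and (9) gives $|\mathbb ER_{j'}|\ge\Theta/2$. In either case, (11), (12) and Chebyshev's inequality give a constant $b>0$ with

$$P(\hat\beta_{j'}^2<2b\Theta^2)\lesssim r^2/\Theta^2.$$

For the index $j^*$, (11) and (12) give $\mathbb E\hat\beta_{j^*}^2\lesssim r\Theta$. Hence $P(\hat\beta_{j^*}^2>b\Theta^2)\lesssim r/\Theta$.

Outside these two events, $|\hat w-w|\le e^{-b\Theta^2/a^2}$. Therefore

$$|\tilde G|\;\mathbb E|\hat w-w|\lesssim r+\Theta e^{-b\Theta^2/a^2}\lesssim r+a.$$

This proves (8) and the theorem. ∎

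## C Proof of Theorem 2

### C.1 Two families of tables

Recode $Z,A,Y$ as $\pm1$, and put $X=ZA$ and $V=AY$. Effects are still measured on the original scale. Let $Z$ and $M$ be fair coins, independent of each other and of $(X,V)$. For $\gamma\le|g|\le1/2$ and $|\delta|\le1/6$, give $(X,V)$ one of the following densities relative to the uniform law:

$$f_1=(1+gX)(1+\delta V),\qquad f_2=1+gX+\delta V.$$

Both tables have anchor effect $g$ and entries at least $1/48$.

- Under $f_1$, $\mathbb E[Y\mid Z,A,M]=\delta A$. Part 1 of Lemma 1 applies, and the stratum effect is $\delta$.
- Under $f_2$, $\mathbb E[Y\mid Z]=Z\,\mathbb E[XV]=0$ and $|\mathbb E[Y\mid Z,A,M]|\le2|\delta|\le1/3$. Part 2 of Lemma 1 applies, and the stratum effect is $0$.

So a law that uses $f_j$ in every stratum, with arbitrary parameters $(g_c,\delta_c)$ and positive masses, is a limit of laws in $\mathcal P(d,\gamma)$. If $|g_c|=\gamma$, first increase $|g_c|$ slightly.

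In each construction we fix the masses and draw $(g_c,\delta_c)$ independently across strata. Let $Q_j$ be the resulting law of the sample when $f_j$ is used. Under $Q_2$ we always have $\theta=0$. Suppose that

$$\mathrm{KL}(Q_2\,\|\,Q_1)\le\tfrac18\qquad\text{and}\qquad P\Big(\sum_cp_c\delta_c\ge\theta_0\Big)\ge0.9.\tag{13}$$

By Pinsker's inequality, $Q_1$ and $Q_2$ are within $1/4$ in total variation. The two probabilities of $|\hat\theta-\theta|\ge\theta_0/2$ then sum to at least $0.65$, so $\mathcal R\ge\theta_0/8$.

The covariate has the same law under $Q_1$ and $Q_2$. The divergence is therefore the sum over strata of the expected divergence given the stratum's count $k$. We use $\mathrm{KL}\le\chi^2$. For binomial $k$ with mean $\lambda$ and $y\ge1$, we also use

$$\mathbb E\Big[\binom ks y^k\Big]\le\frac{(\lambda y)^s}{s!}\,e^{\lambda(y-1)}.\tag{14}$$

Below, $\tau_0\le1/6$ is a sufficiently small absolute constant, and $K$ denotes an absolute constant.

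### C.2 An anchor of known sign

Take equal masses, $g_c=\gamma$ and $\delta_c=\tau=\tau_0\min\{1,N^{-1/2}\}$. Since $|f_1-f_2|=\gamma\tau$, the divergence is $O(N\tau^2)$. Thus (13) holds with $\theta_0=\tau$, and $\mathcal R\gtrsim\min\{1,N^{-1/2}\}$.

### C.3 Anchors of random sign

We show that $\mathcal R\gtrsim\min\{1,\sqrt d/N\}$. This follows from C.2 if $d\le N$, so let $d>N$. Take equal masses, $\lambda=n/d$, $\delta_c=\tau$, and $g_c=\pm\gamma$ with equal probability.

In a stratum with $k$ observations, $(V_1,\dots,V_k)$ has the same law under both hypotheses and is independent of $g$. Given this vector and $g$, the $X_i$ are independent. Their means are $g$ under $f_1$ and $g/(1+\tau V_i)$ under $f_2$.

Average over the sign of $g$. The first conditional density is then at least $(1-\gamma^2)^{k/2}\ge e^{-k\gamma^2}$, by the AM–GM inequality. Expand both densities in the orthonormal characters $\prod_{i\in I}X_i$. Their coefficients agree when $s=|I|$ is zero or odd. Otherwise they differ by

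$$\gamma^s\Big|\prod_{i\in I}(1+\tau V_i)^{-1}-1\Big|\le2\tau(2\gamma)^s.$$

By Parseval's identity, the conditional $\chi^2$ divergence is at most

$$4\tau^2e^{k\gamma^2}\sum_{s\ge2}\binom ks(2\gamma)^{2s}.$$

Since $\lambda\gamma^2<1$, (14) bounds its expectation by $O(\tau^2\lambda^2\gamma^4)$. The total divergence is $O(\tau^2N^2/d)$. Taking $\tau=\tau_0\min\{1,\sqrt d/N\}$ gives (13) with $\theta_0=\tau$.

### C.4 Effects that oscillate with anchor strength

The preceding bounds prove the lower bound whenever $\Lambda$ is at most a large absolute constant. So assume that $\Lambda$ exceeds this constant. Then $d\le\gamma^{-6}$ and $\Lambda\le\gamma^2d\le\gamma^{-4}$, so $d$ is large and $\gamma$ is small.

Let $J$ be the smallest odd integer at least $\log(e+\gamma^2d)$, and set

$$\Gamma=4J\gamma,\qquad \lambda=\min\Big\{\frac nd,\ \frac1{128J\gamma^2}\Big\},\qquad \Lambda'=\gamma^4d\lambda,\qquad \tau=\frac{\tau_0}{\sqrt\lambda\,(\Lambda')^{1/4}}.$$

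We have $\Lambda'\asymp\Lambda$ and $J\le2+\log(e+\gamma^{-4})$. We may therefore assume that $\Lambda'\ge1$, $\Gamma\le1/2$ and $\lambda\ge1$. In particular, $\tau\le\tau_0$ and $\lambda\tau^2\le1$.

**The prior.** Let $\mathsf T_r$ denote the Chebyshev polynomial of degree $r$. The zeros of $\mathsf T_{4J}$ are $y_j=\sin\{j\pi/(8J)\}$ for odd $j$ with $|j|<4J$. They satisfy $|y_j|\ge|j|/(4J)$ and $|\mathsf T_{4J}'(y_j)|\ge4J$. Define

$$g_{(j)}=\Gamma y_j,\qquad \nu_j=\frac{\mathsf T_{4J}(0)}{-y_j\,\mathsf T_{4J}'(y_j)}\Big(\frac{\mathsf T_J(y_j)}{Jy_j}\Big)^2.$$

Then $\gamma\le|g_{(j)}|\le\Gamma$ and $\nu_{-j}=\nu_j$.

The first factor in $\nu_j$ is the Lagrange weight for evaluation at zero, which is exact for degrees below $4J$. The second is the value at $y_j$ of a polynomial of degree $2J-2$ that equals one at zero. Hence

$$\sum_j\nu_jg_{(j)}^{\,s}=\mathbb I(s=0)\quad(0\le s\le2J+1),\qquad H:=\sum_j\frac{|\nu_jg_{(j)}|}{\gamma}\le\sum_{j\text{ odd}}\frac{16}{j^2}<40.$$

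Draw $j$ with probability $|\nu_jg_{(j)}|/(\gamma H)$ and set $g=g_{(j)}$. According to an independent fair coin, set either $\delta=0$ or $\delta=\tau\gamma\operatorname{sgn}(\nu_j)/|g|$. The sign of $g$ is fair and independent of $(|g|,\delta)$, and

$$|\delta|\le\tau,\qquad|\delta g|\le\tau\gamma,\qquad\mathbb E\delta=\frac{\tau}{2H}\ge\frac\tau{80},\qquad\mathbb E[\delta g^s]=0\quad(1\le s\le2J+1).\tag{15}$$

Use this prior in $d-1$ strata of mass $\lambda/n$ each. Give the last stratum the remaining mass and the parameters $(\gamma,0)$, for which $f_1=f_2$. Since $d$ is large, Chebyshev's inequality gives the second condition in (13) with

$$\theta_0\asymp\frac{d\lambda\tau}n=\tau_0\frac{\sqrt d}N(\Lambda')^{1/4}.\tag{16}$$

**The divergence.** Fix one of the first $d-1$ strata, with $k$ observations. The joint law of $\mathbf X=(X_1,\dots,X_k)$ and $(g,\delta)$ is the same under both hypotheses. Given these, the $V_i$ are independent, with means $\delta$ under $f_1$ and $\delta/(1+gX_i)$ under $f_2$.

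Since $P(\delta=0\mid\mathbf X)=1/2$, the density of $(V_1,\dots,V_k)$ given $\mathbf X$ is at least $1/2$. By Parseval's identity, the stratum's divergence is at most $2\sum_{I\ne\emptyset}\mathbb Eb_I^2$, where

$$b_I=\mathbb E\Big[\delta^{|I|}\Big\{\prod_{i\in I}(1+gX_i)^{-1}-1\Big\}\ \Big|\ \mathbf X\Big].$$

*Sets of size one.* Write $\mathbb E_\Pi$ for expectation over the prior with $\mathbf X$ fixed. The density of $\mathbf X$ is $p(\mathbf X)=\mathbb E_\Pi\prod_i(1+gX_i)$. It is at least $e^{-k\Gamma^2}$, by sign symmetry and AM–GM. We have

$$b_{\{i\}}=-\frac{X_i}{p(\mathbf X)}\,\mathbb E_\Pi\Big[\delta g\prod_{l\ne i}(1+gX_l)\Big].$$

Parseval's identity and (15) give

$$\mathbb Eb_{\{i\}}^2\le e^{k\Gamma^2}\tau^2\gamma^2\sum_{s>2J}\binom{k-1}s\Gamma^{2s}\le\tau^2\gamma^2e^{-2J+4k\Gamma^2},$$

where we bounded the sum by $e^{-2J}(1+e\Gamma^2)^k$.

Now sum over $i$ and apply (14). Since $4\Gamma^2\le1$ and $8\lambda\Gamma^2\le J$, the expected contribution of these sets is

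$$O(\lambda\tau^2\gamma^2e^{-J}).\tag{17}$$

*Sets of size $s\ge2$.* Comparing power series with $(1-|g|)^{-s}$ gives

$$\Big|\prod_{i\in I}(1+gX_i)^{-1}-1+g\sum_{i\in I}X_i\Big|\le2^{s+2}g^2.$$

Let $\sigma=\mathbb E[\operatorname{sgn}g\mid\mathbf X,|g|,\delta]$, and let $p_\pm$ be the densities of $\mathbf X$ for means $\pm|g|$. Conditionally on $(|g|,\delta)$,

$$\mathbb E\sigma^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2=2\{1-(1-g^2)^{k/2}\}\le2kg^2.$$

Conditioning further on $(|g|,\delta)$ in $b_I$, Jensen's inequality and (15) give

$$\mathbb Eb_I^2\le\mathbb E\big[\delta^{2s}\big(s|g\sigma|+2^{s+2}g^2\big)^2\big]\le K^sk\,\mathbb E[\delta^{2s}g^4]\le K^sk\,\tau^{2s}\gamma^4.$$

By (14) and $k\binom ks=(s+1)\binom k{s+1}+s\binom ks$, we have $\mathbb E[k\binom ks]\le(\lambda+s)\lambda^s/s!$. As $\lambda\ge1$ and $\lambda\tau^2\le1$, the expected contribution of all these sets is

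$$O(\lambda^3\tau^4\gamma^4).\tag{18}$$

Summing (17) and (18) over strata, and using $e^J\ge\gamma^2d$, we obtain

$$\mathrm{KL}(Q_2\,\|\,Q_1)\lesssim d\lambda\tau^2\gamma^2e^{-J}+d\lambda^3\tau^4\gamma^4\le\tau_0^2+\tau_0^4.$$

So (13) holds for small $\tau_0$, and (16) gives $\mathcal R\gtrsim\Lambda^{1/4}\sqrt d/N$. Together with C.2 and C.3, this proves $\mathcal R\gtrsim\min\{1,\rho\}$.

### C.5 The two consequences

The first follows from Theorem 1 with $a=n^{-1/2}$ and the trivial bound $\mathcal R\le1$. If $\gamma\le n^{-1/4}$, then $d\le\gamma^{-4}$, so $d/n\le\sqrt d/N\le\rho$.

For the second, the lower bound shows that $\sqrt d/N\to0$ is necessary. Conversely, $\Lambda\le\gamma^2N$ gives

$$\frac{\sqrt d}N\Lambda^{1/4}\le\Big(\frac{\sqrt d}N\Big)^{1/2}\Big(\frac dn\Big)^{1/4}.$$

Hence $\sqrt d/N\to0$ and $d/n\to0$ imply $\rho+d/n\to0$. ∎
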